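# Multiple-Source Adaptation with a Misspecified Domain Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of a misspecified domain classifier in discriminative multiple-source adaptation (MSA). Suppose that some unknown log-linear model gives the odds between any two sources to within a factor $\Gamma$ at every point. For every $\Gamma>1$, fitting the classifier by conditional Maxent can turn source predictors of loss $\epsilon$ into a combination of loss $\Theta(1/\log(1/\epsilon))$, even with infinite data. We give an efficient algorithm whose loss on every target mixture is at most $C(\Gamma)\epsilon$ plus a vanishing, dimension-free term, and we prove that no learner achieves a smaller factor. The factor is characterized for every convex loss on a finite label set. With $\theta=1/(1+\Gamma)$, it equals $1/(4\theta(1-\theta))$ for the squared loss, $1/(2\theta)$ for the zero-one loss, and $1/H_2(\theta)$ for the cross-entropy loss, where $H_2$ is the binary entropy in bits. None of these values depends on the number of sources or labels.

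## 1. Introduction

Accurate predictors are often available for several populations separately, while predictions are needed for a mixture of those populations. Mansour, Mohri and Rostamizadeh (2008, 2009) showed that weighting the predictors by the source densities preserves their accuracy on every mixture. Cortes, Mohri, Suresh and Zhang (2020) observed that the densities can be replaced by a *domain classifier*, which estimates the probability that a point came from each source. Their technique, DMSA, fits a log-linear classifier by conditional Maxent.

In practice no log-linear model is exactly right. The guarantee for DMSA accounts for this through the pointwise error of the population Maxent solution. But Maxent minimizes an average, and its pointwise error can be far larger than that of the best model in the class. Suppose we know only that the class contains a good model. Does DMSA succeed? What is the best accuracy that any method can guarantee, and can it be reached efficiently?

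**Main contributions.** We measure a model by its *distortion*, the largest factor by which it misstates the odds between two sources. In Section 3, we show that Maxent can fail even when the class contains a model of distortion arbitrarily close to one. We then give a new way to train the classifier. For the squared loss the change is small: in the Maxent gradient, the term that contrasts two sources is multiplied by the squared difference of their predictions. This update needs neither labels nor the distortion level. For general losses we give an update that uses both.

In Section 4, we prove that these updates attain the optimal factor. The matching lower bound holds even for a computationally unbounded learner that is told the good model and the target mixture. We then compute the factor for three standard losses. The cross-entropy case rests on a sharp inequality for conditional entropy. Finally, we show that consulting the source predictors during training is necessary. A method trained on unlabeled data without them pays at least about $\Gamma^2/4$ for the squared loss, while ours pays about $\Gamma/4$.

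**Related work.** The guarantees of Mansour et al. (2009), Hoffman, Mohri and Zhang (2018) and Cortes et al. (2020) depend on the error of the particular estimates that are plugged in. Zemer, Mansour and Fine (2026) recently gave a convex program for the combination weights, which also takes estimates of the sources as input. We know of no earlier MSA guarantee in terms of the best classifier in the class.

For regression under covariate shift, Amortila, Cao and Krishnamurthy (2024) showed that least squares amplifies uniform misspecification. They gave an estimator that avoids this and left computational efficiency open. Our problem is different, and our algorithm never needs a pointwise accurate model. Our example for Maxent is in the spirit of those of Long and Servedio (2010) for convex losses.

Several of our tools come from elsewhere. Updates that correlate with the direction to an unknown parameter, without being gradients of a fixed convex loss, are used in learning with Massart noise (Chen et al., 2020; Chandrasekaran et al., 2024). Pairing an online learner with a bandit algorithm over the sources is standard in multi-distribution learning (Haghtalab, Jordan and Zhao, 2022). Worst-case means under bounded odds ratios appear in sensitivity analysis (Yadlowsky et al., 2022), and we turn them into predictions as in the substitution step of Vovk (1998). The constant for the squared loss is that of Kantorovich's inequality, and is closely related to the contraction coefficient of Birkhoff (1957). What is new for that loss is that the constant can be attained without knowing the model.

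Section 2 fixes the setting and notation. Short proofs follow their statements, and the others are in the appendices.

## 2. Learning Scenario

There are $p\ge2$ sources $D_1,\dots,D_p$ on $\mathcal X\times\mathcal Y$ with a common conditional distribution, so that $D_k(x,y)=D_k(x)D(y|x)$. We take $\mathcal X$ countable and $D_k(x)>0$; densities are treated in the same way. For $\lambda$ in the simplex $\Delta$, let $D_\lambda=\sum_k\lambda_kD_k$. We write $D$ for the uniform mixture. Logarithms are natural unless indicated.

Predictions lie in a compact convex set $\mathcal A$, and $\mathcal Y$ is finite. Each function $\ell(\cdot,y)\colon\mathcal A\to[0,\infty]$ is convex and lower semicontinuous. Our main examples are:

- the *squared loss* $(a-y)^2$, with $\mathcal A=[0,1]$ and $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$;
- the *cross-entropy loss* $-\log a_y$, where $a$ is a distribution on $\mathcal Y$;
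- the *zero-one loss* $1-a_y$ of a randomized prediction $a$.

Let $\mathcal L(D_\lambda,g)$ be the expected loss of $g\colon\mathcal X\to\mathcal A$ under $D_\lambda$. The learner is given predictors $h_1,\dots,h_p$ with $\ell(h_k(x),y)\le M$ for all $k,x,y$. We write $\epsilon_k=\mathcal L(D_k,h_k)$ and $\epsilon=\max_k\epsilon_k$. The learner may draw examples from sources of its choice, and we say each time whether they are labeled.

The true domain classifier is $Q(k|x)=D_k(x)/\sum_jD_j(x)$. Given a feature map $\Phi\colon\mathcal X\times[p]\to\mathbb R^N$ with $\|\Phi\|\le r$, the models are $\mathsf p_w[k|x]\propto e^{w\cdot\Phi(x,k)}$.

**Definition 1.** The *distortion* of $w$ is
$$
\Gamma(w)=\sup_x\max_{j,k}\frac{Q(k|x)\,\mathsf p_w[j|x]}{Q(j|x)\,\mathsf p_w[k|x]}.
$$
A problem is *$(\Gamma,B)$-approximable* if $\Gamma(w^\circ)\le\Gamma$ for some $w^\circ$ with $\|w^\circ\|\le B$.

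The vector $w^\circ$ is unknown, and its errors may depend on $x$ in any way. Throughout,
$$
\eta=\log\Gamma,\qquad \theta=\frac1{1+\Gamma},\qquad \kappa(\Gamma)=\frac{(1+\Gamma)^2}{4\Gamma}=\cosh^2\frac\eta2=\frac1{4\theta(1-\theta)}.
$$

## 3. Discriminative MSA under Misspecification

We first examine DMSA, and then describe our updates and the algorithm that uses them.

### 3.1 Previous Discriminative Technique

For $z\in\Delta$, define
$$
q_{w,z}(k|x)=\frac{z_k\,\mathsf p_w[k|x]}{\sum_jz_j\,\mathsf p_w[j|x]},\qquad g_{w,z}(x)=\sum_kq_{w,z}(k|x)\,h_k(x).\tag{1}
$$
DMSA returns $g_{w,z}$. It first fits $w$ by conditional Maxent and then tunes $z$ on labeled examples. With infinite data, the first stage returns the minimizer $w^*$ of
$$
\mu\|w\|^2-\frac1p\sum_k\mathbb E_{x\sim D_k}\log\mathsf p_w[k|x].\tag{2}
$$

**Theorem 2.** *Fix $\Gamma>1$.*

*(a) For both the squared loss and the cross-entropy loss, there are a constant $c>0$ and problems with $p=2$, $N=r=1$ and arbitrarily small $\epsilon$ that are $(\Gamma,O(\log(1/\epsilon)))$-approximable and satisfy*
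$$
\mathcal L(D,g_{w^*,z})\ge\frac c{\log(1/\epsilon)}\qquad\text{for all }\mu\ge0\text{ and }z\in\Delta.
$$

*(b) For the squared loss, consider any $(\Gamma,B)$-approximable problem with $0<\epsilon<1$. If $w^*$ minimizes (2) with $\mu=0$ and $z$ is uniform, then $\mathcal L(D,g_{w^*,z})\le\log(2\Gamma)/\log(1/\epsilon)$.*

The proof is in Appendix A. In the example, Maxent gives up a region where the predictors disagree in order to fit slightly better a larger region where they agree. This suggests weighting the updates by disagreement.

### 3.2 New Discriminative Technique

Fix $w$, a vector $z\in\Delta$ with positive entries, and a point $x$. Write
$$
q_k=q_{w,z}(k|x),\qquad Q_k=\frac{z_kD_k(x)}{\sum_jz_jD_j(x)},\qquad \tau_k=\frac{Q_k}{q_k},\qquad u_k=(w^\circ-w)\cdot\Phi(x,k).
$$
If $k\sim z$ and $(x,y)\sim D_k$, then $Q_k$ is the probability of $k$ given $(x,y)$, because the conditional distribution is shared. As a function of $k$, the ratio $\tau_k$ is proportional to $e^{u_k}Q(k|x)/\mathsf p_{w^\circ}[k|x]$. Definition 1 therefore gives
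$$
u_k-u_j\ \ge\ \log\frac{\tau_k}{\Gamma\tau_j}\qquad\text{for all }j,k.\tag{3}
$$
We design updates that, in expectation, point toward $w^\circ$ whenever the current predictor misses the desired factor.

**Squared loss.** We predict with (1). When $x$ is drawn from source $k$, the update direction is
$$
v_k=\sum_jq_j\,\big(h_k(x)-h_j(x)\big)^2\,\big(\Phi(x,k)-\Phi(x,j)\big).\tag{4}
$$
Without the squared factor, this is the gradient of $\log q_{w,z}(k|x)$.

**Lemma 3.** *Let $G=\sum_kQ_k\,v_k\cdot(w^\circ-w)$, with $v_k$ as in (4). For every real $y$ and every $C\ge\kappa(\Gamma)$ with $C>1$,*
$$
(g_{w,z}(x)-y)^2\le C\sum_kQ_k\,(h_k(x)-y)^2+\frac C{2(C-1)}\,G.
$$

*Proof.* Let $d_{jk}=(h_j(x)-h_k(x))^2$. Grouping the terms $(j,k)$ and $(k,j)$ gives
$$
G=\sum_{j<k}q_jq_kd_{jk}\,(\tau_k-\tau_j)(u_k-u_j).
$$
Each summand is symmetric in $j$ and $k$, so suppose $\tau_k/\tau_j=e^{2s}$ with $s\ge0$. Using (3), the convexity of $\cosh$, and the AM–GM inequality in turn,
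$$
\begin{aligned}
(\tau_k-\tau_j)(u_k-u_j)&\ge4\sqrt{\tau_j\tau_k}\,(s-\eta/2)\sinh s\\
&\ge4\sqrt{\tau_j\tau_k}\,\big(\cosh s-\cosh(\eta/2)\big)\\
&=2(\tau_j+\tau_k)-4\sqrt{\kappa(\Gamma)\tau_j\tau_k}\\
&\ge2(\tau_j+\tau_k-C\tau_j\tau_k-1).
\end{aligned}
$$
Let $\bar h$ and $V$ be the mean and variance of $h_k(x)$ under $Q$. Let $V'$ be its variance under $q$, and let $b=g_{w,z}(x)-\bar h$. Then
$$
\sum_{j,k}q_jQ_kd_{jk}=V+V'+b^2,\qquad\sum_{j<k}Q_jQ_kd_{jk}=V,\qquad\sum_{j<k}q_jq_kd_{jk}=V'.
$$
Summing over pairs thus gives $G/2\ge b^2-(C-1)V$. By the Cauchy–Schwarz inequality,
$$
(g_{w,z}(x)-y)^2\le C(\bar h-y)^2+\frac C{C-1}b^2\le C\big[(\bar h-y)^2+V\big]+\frac C{2(C-1)}G.
$$
The bracket equals $\sum_kQ_k(h_k(x)-y)^2$. ∎

**General losses.** The optimal factor is defined by a finite-dimensional problem.

**Definition 4.** A *$\Gamma$-table* is a distribution of a pair $(K,Y)\in[p]\times\mathcal Y$ of the form $P(k,y)=\alpha_k\beta_yc_{ky}$, with $\alpha_k,\beta_y>0$ and $c_{ky}\in[1,\Gamma]$. Its Bayes risks are
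$$
R(Y)=\min_a\mathbb E\,\ell(a,Y),\qquad R(Y|K)=\min_{a_1,\dots,a_p}\mathbb E\,\ell(a_K,Y).
$$
We denote by $C_\ell(\Gamma)$ the least $C\ge1$ such that $R(Y)\le C\,R(Y|K)$ for every $\Gamma$-table.

Both risks lie between $R_0$ and $\Gamma R_0$, where $R_0=(\sum_k\alpha_k)\min_a\sum_y\beta_y\ell(a,y)$. Hence $C_\ell(\Gamma)\le\Gamma$.

For the rest of this subsection, let $C=C_\ell(\Gamma)$ and
$$
e(y)=\min_{c\in[1,\Gamma]^p}\frac{\sum_kq_kc_k\,\ell(h_k(x),y)}{\sum_kq_kc_k}.
$$
A minimizer has $c_k=\Gamma$ for the losses below $e(y)$ and $c_k=1$ for the others, so $e(y)$ can be found by sorting. Call a prediction $a$ *safe* if $\ell(a,y)\le Ce(y)$ for all $y$.

**Lemma 5.** *A safe prediction exists.*

*Proof.* The set $S=\{s\in\mathbb R^{\mathcal Y}:\exists a\ \forall y,\ \ell(a,y)\le s_y\}$ is nonempty, closed, convex and upward closed. If $Ce\notin S$, then some distribution $\pi$ on $\mathcal Y$ satisfies $\inf_{s\in S}\pi\cdot s>C\,\pi\cdot e$. Since $S$ lies in the nonnegative orthant, this remains true after adding a small constant to every $\pi_y$ and renormalizing. So we may take $\pi$ positive.

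Let $(c_{ky})_k$ attain $e(y)$. Then $P(k,y)=\pi_yq_kc_{ky}/\sum_jq_jc_{jy}$ is a $\Gamma$-table, and
$$
R(Y)=\inf_{s\in S}\pi\cdot s>C\,\pi\cdot e=C\,\mathbb E\,\ell(h_K(x),Y)\ge C\,R(Y|K).
$$
This contradicts Definition 4. ∎

Finding a safe prediction is a convex feasibility problem, and it is often explicit. For the cross-entropy loss, Lemma 5 gives $\sum_y\exp(-Ce(y))\le1$, so $a_y\propto\exp(-Ce(y))$ is safe. For the zero-one loss, any distribution with $a_y\ge1-Ce(y)$ for all $y$ is safe.

Let $\tilde g_{w,z}(x)$ be a safe prediction. Given a label $y$, let
$$
\psi_k=\ell(\tilde g_{w,z}(x),y)-C\,\ell(h_k(x),y)\in[-CM,CM],
$$
with positive and negative parts $\psi_k^+$ and $\psi_k^-$. Let $Z=\sum_jq_j\psi_j^-$. Safety means that $\sum_kq_kc_k\psi_k\le0$ for all $c\in[1,\Gamma]^p$, so
$$
\Gamma\sum_kq_k\psi_k^+\le Z.\tag{5}
$$
When $(x,y)$ is drawn from source $k$, the update direction is
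$$
v_k=\psi_k^+\sum_j\frac{q_j\psi_j^-}{Z}\,\big(\Phi(x,k)-\Phi(x,j)\big),\tag{6}
$$
with $v_k=0$ if $Z=0$.

**Lemma 6.** *With $v_k$ as in (6), $\ \sum_kQ_k\psi_k\le\sum_kQ_k\,v_k\cdot(w^\circ-w)$.*

*Proof.* If $Z=0$, both sides vanish by (5). Otherwise, (3) and the inequality $\log s\ge1-1/s$ give $\tau_k(u_k-u_j)\ge\tau_k-\Gamma\tau_j$. The right-hand side is therefore at least
$$
\frac1Z\sum_{j,k}q_k\psi_k^+\,q_j\psi_j^-\,(\tau_k-\Gamma\tau_j)=\sum_kQ_k\psi_k^+-\frac{\Gamma\sum_kq_k\psi_k^+}Z\sum_jQ_j\psi_j^-.
$$
By (5), this is at least $\sum_kQ_k\psi_k$. ∎

### 3.3 Optimization Algorithm

Lemmas 3 and 6 hold with the same $w^\circ$ for every $z$. We can therefore learn $w$ and $z$ together, using projected online steps for $w$ (Zinkevich, 2003) and the bandit algorithm Exp3.P for $z$ (Auer et al., 2002). There are two versions.

| | Squared-loss version | General version |
|---|---|---|
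| Predictor | $g_{w,z}$ | $\tilde g_{w,z}$ |
| Direction | (4), from an unlabeled example | (6), from a labeled example |
| Gain of $f$ on $(x,y)\sim D_k$ | $\ell(f(x),y)$ | $\ell(f(x),y)-C_\ell(\Gamma)\,\ell(h_k(x),y)$ |
| Scale $A$ | $1$ | $C_\ell(\Gamma)M$ |

Let $n$ divide $m$. Start from $w=0$ and use the step size $\gamma=B/(2rA\sqrt m)$. In each epoch $i=1,\dots,n$:

1. Let $z_i\in\Delta$ be the current distribution of Exp3.P, whose arms are the sources. Its entries are positive.
2. Repeat $m/n$ times: record the predictor with parameters $(w,z_i)$, draw $k\sim z_i$ and an example from $D_k$, and replace $w$ by the projection of $w+\gamma v_k$ onto the ball of radius $B$.
3. Let $f_i$ be the average of the predictors recorded in this epoch. Let Exp3.P draw a fresh arm $k_i\sim z_i$, and report to it the gain of $f_i$ on a fresh labeled example from $D_{k_i}$.

The output is $\widehat g=\frac1n\sum_if_i$. Each update takes $O(pN)$ operations once the prediction has been computed.

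## 4. Learning Guarantees

We first give matching upper and lower bounds. We then compute the optimal factors and compare them with those of other techniques.

### 4.1 General Guarantee

For $\delta\in(0,1)$, let
$$
\rho_m=8Br\sqrt{\frac{\log(4/\delta)}m},\qquad\sigma_n=13\sqrt{\frac{p\log(4p/\delta)}n}.
$$

**Theorem 7.** *On any $(\Gamma,B)$-approximable problem, with probability at least $1-\delta$, the general version satisfies*
$$
\mathcal L(D_\lambda,\widehat g)\le C_\ell(\Gamma)\Big[\sum_k\lambda_k\epsilon_k+M(\rho_m+\sigma_n)\Big]\qquad\text{for all }\lambda\in\Delta.
$$

The bound does not depend on the dimension $N$. It also tolerates exceptional points. If the distortion bound fails on a set of mass at most $\nu$ under each source, the bracket increases by at most $M(1+4Br)\nu$.

The next result shows that the factor cannot be improved.

**Theorem 8.** *Let $1\le C<C_\ell(\Gamma)$. There are $\zeta>0$, $\lambda\in\Delta$ and finite $B,r,M$ with the following property. For every $m$ and every learner that draws $m$ labeled examples and outputs a predictor $g$, some $(\Gamma,B)$-approximable problem has*
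$$
\mathbb E\,\mathcal L(D_\lambda,g)\ge C\sum_k\lambda_k\epsilon_k+\zeta.
$$
*This holds even if the learner is given $w^\circ$ and $\lambda$.*

For the squared loss, the optimal factor is reached with labels used only to tune $z$, as in DMSA.

**Theorem 9.** *Consider the squared loss with any label set $\mathcal Y\subseteq[0,1]$, finite or not. On any $(\Gamma,B)$-approximable problem, with probability at least $1-\delta$, the squared-loss version satisfies*
$$
\mathcal L(D_\lambda,\widehat g)\le C\epsilon+\frac C{2(C-1)}\,\rho_m+\sigma_n
$$
*for all $\lambda\in\Delta$ and all $C\ge\kappa(\Gamma)$ with $C>1$. It uses $m$ unlabeled and $n$ labeled examples, and does not need to know $\Gamma$.*

*If the target $\lambda$ is known, fix $z_i=\lambda$ and omit Exp3.P. Then no labels are used, and the bound holds for that $\lambda$ without the term $\sigma_n$.*

For $\Gamma>1$ one can take $C=\kappa(\Gamma)$. For any $\Gamma\ge1$, optimizing over $C$ bounds the first two terms by $\kappa(\Gamma)\epsilon+\sqrt{2\epsilon\rho_m}+\rho_m/2$. Theorems 7 and 9 are proved in Appendix B, and Theorem 8 in Appendix C.

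### 4.2 Optimal Factors

**Theorem 10.** *For all $p\ge2$ and $|\mathcal Y|\ge2$, the factor $C_\ell(\Gamma)$ takes the following values.*

| Loss | $C_\ell(\Gamma)$ | $\Gamma=2$ | $\Gamma=10$ | $\Gamma\to\infty$ |
|---|---|---|---|---|
| Squared | $1/(4\theta(1-\theta))$ | $1.125$ | $3.025$ | $\sim\Gamma/4$ |
| Cross-entropy | $1/H_2(\theta)$ | $\approx1.089$ | $\approx2.275$ | $\sim\Gamma/\log_2\Gamma$ |
| Zero-one | $1/(2\theta)$ | $1.5$ | $5.5$ | $\sim\Gamma/2$ |

The proof is in Appendix D. In each case the extremal table is a fair bit observed through a binary symmetric channel with crossover probability $\theta$. Its rows have equal Bayes risks, so these factors remain optimal when $\sum_k\lambda_k\epsilon_k$ is replaced by $\epsilon$ in Theorem 8. For the first two losses the factor is $1+O(\log^2\Gamma)$ as $\Gamma\to1$, so mild misspecification has only a second-order cost.

### 4.3 Comparison of the Guarantees

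Cortes et al. (2020) bound the loss of DMSA by $\epsilon\,p\,e^{O(r^2/(\mu\sqrt m))}\,\mathsf d^*\mathsf d'^*$ at a fixed confidence level. Their two divergence terms satisfy $\mathsf d^*\mathsf d'^*\ge\Gamma(w^*)$. The limiting factor in that bound is thus at least $p\,\Gamma(w^*)$, whereas ours is $C_\ell(\Gamma(w^\circ))\le\Gamma(w^\circ)$. Theorem 2 shows that no better analysis of DMSA could close this gap. In exchange, our statistical terms are additive and our output is an average of rules.

One might hope to repair DMSA with a more robust classifier that is still trained without the predictors. Call a method *oblivious* if it trains on unlabeled examples without consulting the $h_k$, and then predicts at $x$ from the result of training, the point $x$, and the values $h_1(x),\dots,h_p(x)$.

**Proposition 11.** *Consider the squared loss, and let $\Gamma>1$ and $C<\kappa(\Gamma^2)$. There is $\zeta>0$ such that, for every sample size and every oblivious method, some $(\Gamma,\log\Gamma)$-approximable problem with $p=2$ and $N=r=1$ has $\mathbb E\,\mathcal L(D,g)\ge C\epsilon+\zeta$.*

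The proof is in Appendix C. The target here is the known mixture $D$, so Theorem 9 attains the strictly smaller factor $\kappa(\Gamma)$, also without labels. The only difference is the use of the predictors during training.

## 5. Conclusion

We determined the exact cost of a misspecified domain classifier in MSA and gave an efficient algorithm that attains it. The classifier should be trained to separate two sources to the extent that confusing their predictors is costly. For the squared loss this can be done from unlabeled data. We leave open whether the optimal cross-entropy factor can be attained efficiently without labels in the updates of $w$.

## Appendix A. Proof of Theorem 2

**(a)** Let $B$ be large and let $\mathcal X=\{\pm1\}\times\{0,1\}$. Under $D$, each point $(s,1)$ has mass $\nu/2$ and each point $(s,0)$ has mass $(1-\nu)/2$. Set $\Phi(x,1)=\phi(x)$ and $\Phi(x,2)=0$, with the following values.

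| $x$ | $\phi(x)$ | log-odds of source 1 under $Q$ |
|---|---|---|
| $(s,1)$ | $s$ | $sB$ |
| $(s,0)$ | $s\eta/(2B)$ | $-s\eta/2$ |

By symmetry, each $D_k(x)=2D(x)Q(k|x)$ is a distribution. The log-odds of $w^\circ=B$ are off by $0$ or $\eta$, so $\Gamma(w^\circ)=\Gamma$. We have
$$
\mathbb E_{D_1}\phi=-\mathbb E_{D_2}\phi=\nu\tanh\frac B2-(1-\nu)\frac\eta{2B}\tanh\frac\eta4.
$$
Choose $\nu$ to make this zero, so that $\nu=\Theta(1/B)$. The objective (2) is
$$
\mu w^2+\tfrac12\mathbb E_{D_1}\log(1+e^{-w\phi})+\tfrac12\mathbb E_{D_2}\log(1+e^{w\phi}).
$$
By Jensen's inequality its unique minimizer is $w^*=0$. Hence $g_{w^*,z}=z_1h_1+z_2h_2$.

Let the label be $1$ if $s=1$ and $0$ otherwise. Let both predictors be exact on the points $(s,0)$, and let $h_1=1$ and $h_2=0$ on the points $(s,1)$. For the squared loss, $\epsilon=\nu/(1+e^B)$, while
$$
\mathcal L(D,g_{w^*,z})=\nu(z_1^2+z_2^2)/2\ge\nu/4.
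$$
For the cross-entropy loss, replace the predictions $0$ and $1$ by the probabilities $e^{-B}$ and $1-e^{-B}$. Then $\epsilon=\Theta(e^{-B})$, and the loss of $g_{w^*,z}$ is at least $\nu\log2$. In both cases $\log(1/\epsilon)\sim B$, which proves (a).

**(b)** Use the notation of Section 3.2 with $w=w^*$ and uniform $z$. The derivative of (2) in the direction $w^\circ-w^*$ vanishes, so $\mathbb E_{x\sim D}\sum_k(Q_k-q_k)u_k=0$. By (3), the numbers $\log\tau_k-u_k$ lie in an interval of length $\eta$. Hence
$$
\mathbb E\,\mathrm{KL}(q\|Q)\le\mathbb E\sum_k(Q_k-q_k)\log\tau_k=\mathbb E\sum_k(Q_k-q_k)(\log\tau_k-u_k)\le\eta.
$$
Let $L=\ell(h_k(x),y)\in[0,1]$, where $(x,y)\sim D$ and $k$ is drawn from either $q$ or $Q$. Then $\mathbb E_QL\le\epsilon$, and $\mathcal L(D,g_{w^*,z})\le\mathbb E_qL$ by convexity. The Donsker–Varadhan inequality and the bound $\epsilon^{-L}\le1+L/\epsilon$ give
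$$
\log(1/\epsilon)\,\mathbb E_qL\le\eta+\log\mathbb E_Q\,\epsilon^{-L}\le\eta+\log2.\qquad∎
$$

## Appendix B. Proofs of Theorems 7 and 9

Every recorded predictor has loss at most $A$. When Exp3.P is used, we may therefore assume $\sigma_n<1$. We use two standard facts.

- *Hoeffding–Azuma.* A sum of $T$ adapted variables in $[-b,b]$ exceeds the sum of their conditional means by more than $b\sqrt{2T\log(1/\delta')}$ with probability at most $\delta'$.
- *Exp3.P* (Bubeck and Cesa-Bianchi, 2012, Theorem 3.2). With $p$ arms and adaptively chosen gains in $[0,1]$, Exp3.P tuned to $n$ and $\delta'$ has regret at most $5.15\sqrt{np\log(p/\delta')}$ with probability at least $1-\delta'$. We tune it with $\delta'=\delta/4$.

**The classifier.** Let $w_t$, $v_t$ and $g_t$ be the parameter, direction and recorded predictor at step $t\le m$. Let $\bar v_t$ be the mean of $v_t$ given the past. Since $\|v_t\|\le2rA$,
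$$
\|w_{t+1}-w^\circ\|^2\le\|w_t-w^\circ\|^2-2\gamma\,v_t\cdot(w^\circ-w_t)+4\gamma^2r^2A^2.
$$
Summing over $t$ gives $\sum_tv_t\cdot(w^\circ-w_t)\le2ABr\sqrt m$. Each term is at most $4ABr$ in absolute value. Since $2+4\sqrt2<8$, with probability at least $1-\delta/4$,
$$
\frac1m\sum_t\bar v_t\cdot(w^\circ-w_t)\le A\rho_m.\tag{7}
$$

**The source weights.** For the analysis, draw a fresh example from every source at the end of epoch $i$. Let $G_{i,k}\in[-A,A]$ be the resulting gains, and let $\bar G_{i,k}$ be their means given everything up to the construction of $f_i$. The gains are conditionally independent of the arm $k_i$, and only $G_{i,k_i}$ is revealed. Each of the following holds with probability at least $1-\delta/4$:
$$
\begin{aligned}
\textstyle\sum_i\bar G_{i,k}&\le\textstyle\sum_iG_{i,k}+A\sqrt{2n\log(4p/\delta)}\quad\text{for all }k,\\
\textstyle\max_k\sum_iG_{i,k}&\le\textstyle\sum_iG_{i,k_i}+10.3A\sqrt{np\log(4p/\delta)},\\
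\textstyle\sum_iG_{i,k_i}&\le\textstyle\sum_i\sum_kz_{i,k}\bar G_{i,k}+A\sqrt{2n\log(4/\delta)}.
\end{aligned}
$$
Since $p\ge2$, together they imply
$$
\max_k\frac1n\sum_i\bar G_{i,k}\le\frac1n\sum_i\sum_kz_{i,k}\bar G_{i,k}+A\sigma_n.\tag{8}
$$
With probability at least $1-\delta$, both (7) and (8) hold. We now assume that they do.

**Theorem 7.** Here $C=C_\ell(\Gamma)$ and $\bar G_{i,k}=\mathcal L(D_k,f_i)-C\epsilon_k$. For a step $t$ in epoch $i$, averaging Lemma 6 over $(x,y)\sim D_{z_i}$ gives
$$
\sum_kz_{i,k}\big[\mathcal L(D_k,g_t)-C\epsilon_k\big]\le\bar v_t\cdot(w^\circ-w_t).
$$
By convexity of the loss and (7), the right-hand side of (8) is at most $A(\rho_m+\sigma_n)$. By convexity again, its left-hand side is at least $\max_k[\mathcal L(D_k,\widehat g)-C\epsilon_k]$. Averaging over $k\sim\lambda$ proves the theorem.

At a point where the distortion bound fails, the two sides of Lemma 6 differ by at most $A(1+4Br)$. This gives the extension stated after the theorem.

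**Theorem 9.** Here $\bar G_{i,k}=\mathcal L(D_k,f_i)$. Averaging Lemma 3 gives, for every permitted $C$,
$$
\mathcal L(D_{z_i},g_t)\le C\epsilon+\frac C{2(C-1)}\,\bar v_t\cdot(w^\circ-w_t).
$$
The bound follows from (7), (8) and convexity as before. If $\lambda$ is known, discard the sources with $\lambda_k=0$ and take $z_i=\lambda$. Then only (7) is needed. ∎

## Appendix C. Lower Bounds

**Proof of Theorem 8.** Take a $\Gamma$-table $P$ with $R(Y)-CR(Y|K)=2\zeta>0$. Let $\lambda_k=P(k)$, and let $h_k$ be a constant Bayes prediction for $P(\cdot|k)$. Its losses are finite because $P$ is positive.

Let $\mathcal X=[T]\times\mathcal Y$, and draw independent uniform permutations $\varpi_1,\dots,\varpi_T$ of $\mathcal Y$. Give the point $(i,s)$ the label $\varpi_i(s)$, and set
$$
D_k(i,s)=\frac{P(\varpi_i(s)\,|\,k)}T,\qquad\Phi(x,k)=\log\frac{\alpha_k}{\lambda_k},\qquad w^\circ=1.
$$
At a point with label $y$ we have $D_k(x)e^{-\Phi(x,k)}=\beta_yc_{ky}/T$. Thus $\Gamma(w^\circ)\le\Gamma$. Also $\sum_k\lambda_k\epsilon_k=R(Y|K)$ for every choice of the permutations.

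An example from any source lies in a uniformly random block $i$ and depends only on $\varpi_i$. For a block that was not sampled, $\varpi_i$ is still uniform given the output $g$. The expected loss within that block is
$$
\sum_yP(y)\,\mathbb E\,\ell\big(g(i,\varpi_i^{-1}(y)),y\big)=\frac1{|\mathcal Y|}\sum_s\sum_yP(y)\,\ell(g(i,s),y)\ge R(Y).
$$
Hence $\mathbb E\,\mathcal L(D_\lambda,g)\ge(1-m/T)R(Y)$ on average over the permutations, and so for some choice of them. Take $T\ge mR(Y)/\zeta$. ∎

**Proof of Proposition 11.** Choose $\iota\in(0,\eta)$ so small that $\theta'=1/(1+e^{2\eta-\iota})$ satisfies $C\theta'(1-\theta')<1/4$. Define $\nu\in(0,1)$ by
$$
\nu\tanh(\eta-\iota/2)=(1-\nu)\tanh(\iota/2).
$$
Let $D$ be uniform on $[T]\times\{\pm1\}$, with $\Phi((i,s),1)=s$ and $\Phi((i,s),2)=0$. Draw a uniform sign $\omega$, and mark each block $i$ independently with probability $\nu$. Let the log-odds of source 1 at $(i,s)$ be $\omega s(2\eta-\iota)$ on marked blocks and $-\omega s\iota$ on the others. Then $w^\circ=\omega(\eta-\iota)$ has distortion $\Gamma$.

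Let the label be $1$ if $s=\omega$ and $0$ otherwise. Both predictors are exact on unmarked blocks. On marked blocks, $h_1=1-\theta'$ and $h_2=\theta'$. Then $\epsilon_1=\epsilon_2$, and their mean over the construction is $\nu\theta'(1-\theta')$.

Under either source the block is uniform. By the choice of $\nu$, the sign $s$ of an example in a new block is uniform for both values of $\omega$. With probability $1-o(1)$ as $T\to\infty$, the training examples and the test point lie in distinct blocks. Condition on this event and on the test block being marked. Then $\omega$ is independent of everything an oblivious method sees, so its expected loss is at least $1/4$. Therefore
$$
\mathbb E\big[\mathcal L(D,g)-C\epsilon\big]\ge\nu\big(\tfrac14-C\theta'(1-\theta')-o(1)\big).
$$
Let $\zeta$ be half of the limit of the right-hand side. Take $T$ large and fix a realization of the construction that is at least as bad as the average. ∎

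## Appendix D. Proof of Theorem 10

**Lower bounds.** Consider the *symmetric table*, proportional to $\begin{pmatrix}\Gamma&1\\1&\Gamma\end{pmatrix}$, on the labels $\{0,1\}$. Its prior is $1/2$ and its posteriors are $\theta$ and $1-\theta$. So $R(Y)/R(Y|K)$ equals the stated value for each loss. For $p>2$, split a row into proportional copies. For $|\mathcal Y|>2$, let the weights $\beta_y$ of the other labels tend to zero, and use the continuity of the three Bayes risks.

For the upper bounds, note that the form $\alpha_k\beta_yc_{ky}$ is preserved by conditioning on a set of labels. It is also preserved by merging labels or merging rows, since merging averages the $c_{ky}$.

**Squared loss.** Given a $\Gamma$-table, let $q_k\propto\alpha_k$ and $h_k=\mathbb E[Y|K=k]$. For each $y$, the distribution $Q_k=P(k|y)$ satisfies (3) with $u=0$. The proof of Lemma 3 uses only (3), and here $G=0$. So for all $C>\kappa(\Gamma)$,
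$$
\Big(\sum_kq_kh_k-y\Big)^2\le C\sum_kP(k|y)(h_k-y)^2.
$$
Averaging over $y$ gives $R(Y)\le\kappa(\Gamma)R(Y|K)$.

**Zero-one loss.** Merge the rows that have the same most likely label, and index each merged row by that label, allowing $\alpha_i=0$. Then $R(Y|K)=\sum_{i\ne y}P(i,y)$. Let $\omega=(\Gamma+1)/(2\Gamma)$, and let the label $o$ maximize $\alpha_i^{1-\omega}\beta_i^\omega$. By the weighted AM–GM inequality,
$$
\frac{\Gamma+1}2\alpha_i\beta_o+\frac{\Gamma-1}2\alpha_o\beta_i\ \ge\ \Gamma(\alpha_i\beta_o)^\omega(\alpha_o\beta_i)^{1-\omega}\ \ge\ \Gamma\alpha_i\beta_i.
$$
Bounding $R(Y)$ by the risk of always predicting $o$, we obtain
$$
\begin{aligned}
R(Y)-R(Y|K)&\le\sum_{i\ne o}\big(P(i,i)-P(i,o)\big)\le\sum_{i\ne o}(\Gamma\alpha_i\beta_i-\alpha_i\beta_o)\\
&\le\frac{\Gamma-1}2\sum_{i\ne o}(\alpha_i\beta_o+\alpha_o\beta_i)\le\frac{\Gamma-1}2R(Y|K).
\end{aligned}
$$
The factor is therefore at most $(1+\Gamma)/2=1/(2\theta)$.

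**Cross-entropy loss.** The Bayes risks are entropies, so we must show that every $\Gamma$-table satisfies
$$
H(Y|K)\ge H_2(\theta)\,H(Y).\tag{9}
$$
Contraction coefficients for relative entropy do not suffice for this. The coefficient of the binary symmetric channel is $(1-2\theta)^2$ (see Polyanskiy and Wu, 2017), which gives only the smaller constant $4\theta(1-\theta)$. We write entropy as an integral of variance-like terms, an idea from that literature (Choi, Ruskai and Seneta, 1994), and then compare the weights in the integral by rearrangement.

*Step 1: reduction to two labels.* Let $Y'$ be the indicator of one label. The chain rule gives
$$
H(Y|K)=H(Y'|K)+P(Y'=0)\,H(Y|K,Y'=0),
$$
and the same identity holds without $K$. Both $(K,Y')$ and $(K,Y)$ given $Y'=0$ are $\Gamma$-tables. By induction it suffices to treat $Y\in\{0,1\}$.

Write $\bar u=1-u$, $\pi=P(Y=1)$ and $U=P(Y=1|K)$, so that $\mathbb EU=\pi$. The log-odds of $U$ lie in $[l_0-\eta,l_0+\eta]$, where $l_0=\log(\beta_1/\beta_0)$. Let $u_-$ and $u_+$ be the probabilities at the two endpoints. The entropy $H(u)$ of a Bernoulli variable is concave. We may therefore replace $U$ by the variable with values in $\{u_-,u_+\}$ and mean $\pi$, since this can only decrease $H(Y|K)=\mathbb EH(U)$.

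*Step 2: an integral formula.* For $s\in\mathbb R$, let
$$
\Lambda_s(u)=ue^{-s/2}+\bar ue^{s/2},\qquad F_s(u)=\frac{u\bar u}{\Lambda_s(u)}.
$$
The integrals of $e^{-|s|/2}F_s(u)$ over $s>0$ and $s<0$ are $-\bar u\log\bar u$ and $-u\log u$. Hence
$$
H(u)=\int e^{-|s|/2}F_s(u)\,ds.
$$
For $s\ne0$, the function $F_s$ is an affine function minus $1/(4\sinh^2(s/2)\,\Lambda_s)$. It follows that
$$
F_s(\pi)-\mathbb EF_s(U)=\frac{(\pi-u_-)(u_+-\pi)}{\Lambda_s(\pi)\Lambda_s(u_-)\Lambda_s(u_+)}.
$$
If $u$ and $u'$ have log-odds $l$ and $l'$, then
$$
u-u'=2\sqrt{u\bar uu'\bar u'}\,\sinh\frac{l-l'}2,\qquad\Lambda_s(u)=2\sqrt{u\bar u}\,\cosh\frac{l-s}2.
$$
Let $l$ now be the log-odds of $\pi$. Substituting these identities and using the product formulas for $\sinh$ and $\cosh$,
$$
\frac{F_s(\pi)-\mathbb EF_s(U)}{F_s(\pi)}=\frac{\cosh\eta-\cosh(l-l_0)}{\cosh\eta+\cosh(s-l_0)}\le\varphi(s-l_0),\qquad\text{where }\ \varphi(s)=\frac{\cosh\eta-1}{\cosh\eta+\cosh s}.
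$$
Define the probability density $W_\pi(s)=e^{-|s|/2}F_s(\pi)/H(\pi)$. Then
$$
1-\frac{H(Y|K)}{H(Y)}\le\int\varphi(s-l_0)\,W_\pi(s)\,ds.\tag{10}
$$
For the symmetric table, $l=l_0=0$ and equality holds. Thus $\int\varphi\,W_{1/2}=1-H_2(\theta)$.

*Step 3: rearrangement.* The ratio $W_\pi(0)/W_\pi(s)$ equals $\pi+\bar\pi e^s$ for $s\ge0$, and $\bar\pi+\pi e^{-s}$ for $s\le0$. For $b\ge1$, the set $\{W_\pi\ge W_\pi(0)/b\}$ is therefore an interval of length
$$
\log\frac{(b-\pi)(b-\bar\pi)}{\pi\bar\pi}=\log\Big(1+\frac{b(b-1)}{\pi\bar\pi}\Big).
$$
Solving for $b$ shows that the symmetric decreasing rearrangement of $W_\pi$ is
$$
W_\pi^*(s)=\frac{2W_\pi(0)}{J\big(4\pi\bar\pi\,(e^{2|s|}-1)\big)},\qquad\text{where }\ J(t)=1+\sqrt{1+t}.
$$
In particular, $W_{1/2}^*=W_{1/2}$. Since $\varphi$ is even and nonincreasing in $|s|$, the Hardy–Littlewood rearrangement inequality bounds the right-hand side of (10) by $\int\varphi\,W_\pi^*$.

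The function $tJ'(t)/J(t)=\frac12\big(1-(1+t)^{-1/2}\big)$ is increasing, and $4\pi\bar\pi\le1$. Hence $J(t)/J(4\pi\bar\pi t)$ is nondecreasing in $t$, and so $W_\pi^*/W_{1/2}$ is nondecreasing in $|s|$. Both functions are probability densities. There is thus an $s_1$ such that $W_\pi^*\le W_{1/2}$ for $|s|<s_1$ and $W_\pi^*\ge W_{1/2}$ for $|s|>s_1$. It follows that
$$
\int\varphi\,(W_\pi^*-W_{1/2})=\int\big(\varphi-\varphi(s_1)\big)(W_\pi^*-W_{1/2})\le0.
$$
The right-hand side of (10) is therefore at most $1-H_2(\theta)$, which proves (9). ∎
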